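# On the Average-Case Complexity of the PC Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PC Algorithm recovers the skeleton of a causal graph by querying a d-separation oracle. Feigenbaum et al. showed that it needs exponentially many calls on a random DAG of fixed density, and set aside the "extremely sparse" graphs whose density tends to $0$. We determine the logarithm of the number of calls, to first order, across the range of densities. Let the DAG have $n$ nodes and expected degree $(c+o(1))\ln n$. PC is polynomial if and only if $c<1/2$, and its exponent is then an explicit piecewise linear function of $c$ with infinitely many pieces. For $c>1/2$ it makes $n^{(\Gamma(c)+o(1))\ln n}$ calls, with $\Gamma$ explicit. A second transition occurs at $c=1$: from there on, a typical graph attains the classical worst-case bound on the logarithmic scale.

## 1 Introduction

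The PC Algorithm [13] starts from the complete graph. In round $\ell$, it tries to d-separate each remaining pair by $\ell$ current neighbors of one endpoint. On a DAG with $n$ nodes and maximum degree $\Delta$, the number $T$ of oracle calls satisfies

$$T\le n^2\sum_{\ell\le\Delta}\binom n\ell. \tag{1}$$

Spirtes, Glymour and Scheines expected typical graphs to be far cheaper, but had no formal analysis [13, §5.4.2]. Feigenbaum et al. [5] studied random DAGs with edge probability $p$. They proved that PC is imprecise or exponentially slow when $p$ is bounded away from $0$.

Their exception, $p\to0$, covers the graphs for which PC was designed. We therefore ask how sparse a random DAG must be for PC to be efficient, and what PC costs at each density. Suppose $np/\ln n\to c$. We show that, with high probability:

1. If $c<1/2$, then $T=n^{\tau(c)+o(1)}$, where
$$\tau(c)=1+\max_{k\in\{0,1,2,\dots\}}(k+1)\bigl(1-k(1-2c)\bigr).$$
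So $\tau$ equals $2$ on $[0,\frac14]$, then $1+4c$ on $[\frac14,\frac38]$, then $12c-2$ on $[\frac38,\frac5{12}]$, and so on. It diverges at $1/2$.
2. If $1/2<c<\infty$, then $T=n^{(\Gamma(c)+o(1))\ln n}$, where $\Gamma$ is the larger of two explicit terms. One comes from pairs of nodes that both have unusually many parents. The other comes from pairs in which one node is an ancestor of the other.
3. If $c=\infty$, then $\ln T\sim nH(\min\{p,\frac12\})$, where $H(q)=-q\ln q-(1-q)\ln(1-q)$. This gives the exact exponential rate in the setting of [5].

For finite $c$, the subsets of true neighborhoods number only polynomially many. The superpolynomial cost comes from false edges that have not yet been deleted, and our task is to count these in each round.

Section 2 fixes the model and the algorithm. Section 3 bounds the sizes of d-separating sets. Section 4 states and proves the main result, Theorem 6, and Section 5 concludes. Three routine lemmas are proved in the appendix.

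### 1.1 Related Work

The closest work is [5]. Its running-time argument counts subsets of true neighborhoods and gives $2^{\Omega(np)}$ calls, a bound that is only polynomial when $np=O(\ln n)$. Its separation bounds use paths of length $2$, which most pairs lack when $p\ll n^{-1/2}$.

Kalisch and Bühlmann [7] measured PC's running time on this model by simulation. Colombo and Maathuis [4] tabulated the tests per round, and remarked that later rounds are hard to treat analytically. Sondhi and Shojaie [12] obtained a polynomial variant for sparse random graphs by blocking only short paths, under a correlation decay assumption. Cai, McGregor and Jensen [3] analyzed a preprocessing step on random DAGs. Franquesa Monés, Zhang and Uhler [6] gave a different algorithm whose cost is governed by the largest undirected clique of the essential graph. Reisach et al. [10] studied "relatives", which are the neighbors left after round $0$. To our knowledge, neither the threshold nor the exponents for PC itself were known.

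The model is due to Barak and Erdős [2]. Viewing a set of ancestors as a birth process is standard. See Simon, Crippa and Collenberg [11], and Pittel and Tungol [9], who located the reachability transition at $c=1$. The treatment of minimum d-separating sets as vertex cuts goes back to Acid and de Campos [1].

## 2 Setup and Definitions

Let $V=\{1,\dots,n\}$. The DAG $G$ contains each edge $i\to j$ with $i<j$ independently with probability $p=p(n)$. Put $L=\ln n$ and assume $np/L\to c\in[0,\infty]$. We write *whp* for "with probability tending to $1$", and $a_+=\max\{a,0\}$.

Parents, ancestors and descendants are denoted by $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$. A node is its own ancestor and descendant. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. Its *moral graph* $M(A)$ is the undirected graph on $A$ obtained by making each family $\{v\}\cup\mathrm{Pa}(v)$, $v\in A$, a clique. We use d-separation through the following known criterion.

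**Theorem 1** ([8]). *A set $Z\subseteq V\setminus\{x,y\}$ d-separates $x$ and $y$ iff it separates them in $M(\mathrm{An}(\{x,y\}\cup Z))$.*

Thus a d-separating set meets every $x$–$y$ path of $M(\mathrm{An}(x,y))$. Conversely, separation in $M(A)$ implies d-separation whenever $A$ is ancestral and contains $x$, $y$ and $Z$.

**Definition 1 (PC).** Start with the complete graph on $V$, and let $\mathrm{Adj}(x)$ denote the current neighbors of $x$. In round $\ell=0,1,\dots,n-2$, visit the ordered pairs $(x,y)$ in an arbitrary order. If $y\in\mathrm{Adj}(x)$, query the $\ell$-subsets of $\mathrm{Adj}(x)\setminus\{y\}$ in uniformly random order. At the first subset that d-separates $x$ and $y$, delete the edge $xy$ and end the visit. Let $T$ be the total number of queries.

This is the skeleton phase of [13], with its usual organization into rounds. (The pseudocode in [5] instead finishes each pair before starting the next.) The random order of subsets is used only in our lower bound for $c\le1/2$.

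**Definition 2 (Separator sizes).** Let $s(x,y)$ be the least size of a set d-separating $x$ and $y$. Let $s^*(x,y)$ be the least size of such a set contained in the $G$-neighborhood of $x$ or in that of $y$. Both are $\infty$ for adjacent nodes. Put
$$D_\ell(x)=|\{y\ne x:s^*(x,y)\ge\ell\}|.$$

For nonadjacent nodes $s^*$ is finite, since the parents of the later node d-separate them.

**Lemma 1.**

(a) *A false edge $xy$ is deleted in a round between $s(x,y)$ and $s^*(x,y)$.*

(b) *Round $\ell$ makes at most $\sum_xD_\ell(x)^{\ell+1}$ calls.*

(c) *If $|\mathrm{Adj}(x)|\ge D\ge 1$ after round $\ell$, then $T\ge\binom{D-1}{\ell}$.*

(d) *If $c<\infty$, the rounds after the last deletion make at most $n^{1+c+o(1)}$ calls whp.*

*Proof.* True edges are never deleted, which gives (a), and (a) gives (b). For (c), a pair that survives its visit has had all its candidate sets queried. The rounds in (d) cost at most $\sum_x\deg(x)2^{\deg(x)}$, whose mean is at most $2n^2pe^{np}$. ∎

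We will *expose* potential edges gradually, and call the unexposed ones *fresh*. We often use this consequence of Markov's inequality:

(★) If each member of a family has a property with probability $1-o(1)$, uniformly and conditionally on what has been exposed, then whp at least half of the members have it.

For $\nu>0$, let $I_\nu(z)=z\ln(z/\nu)-z+\nu$ when $z\ge\nu$, and $I_\nu(z)=0$ otherwise. Let $z_\nu$ be the solution of $I_\nu(z)=1$. If $X$ is binomial with success probability $o(1)$ and mean $(\nu+o(1))L$, then the Chernoff bound and Stirling's formula give, uniformly for bounded $z$,

$$\mathbb P(X\ge zL)=n^{-I_\nu(z)+o(1)}. \tag{2}$$

Finally, for $c\ge1/2$ put
$$t=(1/c-1)_+,\qquad \mu=c(1-t)=\min\{2c-1,c\}.$$

## 3 Bounds on the Size of D-Separating Sets

Informally, node $an$ has about $n^{ca}$ ancestors when $ca<1$. Nodes $an$ and $bn$ are therefore likely to share an ancestor when $c(a+b)>1$. For $c<1/2$, each meeting between two sets of ancestors costs a factor $n^{2c-1}$ in probability, and each costs the separator at most one node. For $c>1/2$, meetings are plentiful above node $tn$, and a late node has about $\mu L$ parents there.

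### 3.1 Preliminaries

**Lemma 2.** *Let $c<\infty$. Whp the following event $\mathcal G$ holds: all degrees are at most $L^2$, all directed paths have at most $L^2$ nodes, and $|\mathrm{An}(v)|\le L^2e^{pv}$ for all $v$.*

We write $\bar m=L^2e^{pn}=n^{c+o(1)}$.

**Lemma 3.** *Two distinct fixed nodes have, in expectation, at most $(np^2+p)e^{2p(n-w)}$ common ancestors in $[w,n]$.*

To *grow* a set to size $m$, scan a decreasing list of nodes below it. Add each scanned node that has a child in the current set, and stop at size $m$. This exposes only edges from scanned nodes into the grown set. *Growing upward* is the mirror image.

**Lemma 4.** *Let $np\to\infty$, $1\le m_0\le m=o(n)$, and fix $\rho>0$. If the edges examined are fresh and the list has at least $p^{-1}\ln(m/m_0)+\rho n$ nodes, then a set of size $m_0$ grows to size $m$ whp.*

### 3.2 Upper Bounds

**Definition 3 (Surplus).** Let $A$ be ancestral and $S$ disjoint from $A$. Initially the nodes of $A\cup S$ are *discovered* and those of $S$ are *waiting*. Repeatedly remove the largest waiting node $v$ and examine the potential edges into it. First examine those from discovered nodes, which we call *trials*. Then examine the others, making each new parent discovered and waiting. A successful trial is a *surplus edge*, and $\chi(A,S)$ is the number of surplus edges.

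Put $B=\mathrm{An}(S)\setminus A$. The non-surplus edges found form a spanning forest of $B$ rooted at $S$, and there are at most $|B|\,|A\cup B|$ trials. If the trials are fresh, then

$$\mathbb P(\text{at most $N$ trials are made, and at least $k$ succeed})\le\binom Nkp^k. \tag{3}$$

**Lemma 5.** *Let $A$ be ancestral, and let $x\in A$ and $y\notin A$ be nonadjacent. Then $s^*(x,y)\le\chi(A,\{y\})$.*

*Proof.* Let $W$ be the set of nodes connected to $A$ in the skeleton of $G[A\cup B]-y$, and let $Z=W\cap\mathrm{Pa}(y)$. The node $y$ has no child in $A\cup B$. Hence every family other than that of $y$ lies inside $W$ or outside $W$. Every edge of $M(A\cup B)$ that leaves $W$ therefore starts in $Z$. Since $x\in W\setminus Z$ and $y\notin W$, the set $Z$ d-separates $x$ and $y$.

Suppose that $j$ nodes of $Z$ are joined to $y$ by tree edges. The other $|Z|-j$ are joined to $y$ by surplus edges. The $j$ nodes are roots of distinct subtrees of $B-y$. Connecting these subtrees to $A$ requires at least $j$ surplus edges not incident to $y$. So $|Z|\le\chi(A,\{y\})$. ∎

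**Lemma 6.** *Let $c<1$ and fix $r$. Whp, for all $S$ with $|S|\le r$ and all $x\in S$, at most $n^{(2c-1)_++o(1)}$ nodes $y\in\mathrm{An}(S)\setminus\{x\}$ have $s^*(x,y)\ge2$.*

*Proof.* Work on $\mathcal G$ and put $A=\mathrm{An}(S)$. Call $v\in A$ a *branch node* if it is in $S$ or has at least two children in $A$. There are $b\le r+\chi(\emptyset,S)$ branch nodes. Let the *core* be the set of their descendants in $A$.

A non-branch node of the core ends a directed path in $A$ whose only branch node is the first. Such a path is determined by its first edge and its length. So the core has at most $b(1+L^4)$ nodes.

Suppose $y\in A$ is neither in the core nor a parent of a core node. Then $y$ has a unique child $u$ in $A$, and $\mathrm{An}(u)$ contains no branch node. In $M(A)$, the node $u$ thus separates $\mathrm{An}(u)\setminus\{u\}$ from everything else, including $x$. So $s^*(x,y)\le1$. This leaves at most $b(1+L^4)(1+L^2)$ exceptions.

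Apply (3) with $N=\lceil r^2\bar m^2\rceil$ and $k=\lceil e^2Np+L^2\rceil=n^{(2c-1)_++o(1)}$. The resulting bound is at most $e^{-L^2}$, so a union bound over $S$ finishes the proof. ∎

**Theorem 2.** *Let $c<1/2$ and $\epsilon=1-2c$.*

(a) *There is a constant $K$ such that whp $s^*(x,y)\le K$ for all nonadjacent $x,y$.*

(b) *For fixed $\ell\ge1$ and $\eta>0$, whp $D_\ell(x)\le3n^{(1-\ell\epsilon)_++\eta}$ for all $x$.*

*Proof.* (a) For $x<y$, apply Lemma 5 with $A=\mathrm{An}(x)$. On $\mathcal G$ there are at most $2\bar m^2$ trials. By (3), the pair fails on $\mathcal G$ with probability at most $n^{-K\epsilon+o(1)}$. Take $K>2/\epsilon$.

(b) Put $Q=n^{(1-\ell\epsilon)_++\eta}$, fix an integer $r>1/\eta$, and let $N=\lceil(r+1)\bar m^2\rceil$. Given $x$ and a sequence $y_1,\dots,y_r$, put $A_i=\mathrm{An}(x,y_1,\dots,y_{i-1})$. Call the sequence *bad* if, for each $i$, we have $y_i\notin A_i$ and the exploration of $y_i$ from $A_i$ makes at most $N$ trials, at least $\ell$ of them successful.

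Successive explorations examine edges with different heads. By (3), the expected number of bad sequences for $x$ is at most
$$n^r(Np)^{\ell r}\le Q^rn^{-r\eta+o(1)}.$$
So whp no $x$ has $Q^r$ bad sequences.

Now assume $\mathcal G$ and the conclusion of Lemma 6, and suppose $D_\ell(x)>3Q$. At most $Q$ of the nodes counted by $D_\ell(x)$ are $G$-neighbors of $x$. At most $Q$ lie in any given $A_i$: use Lemma 6 if $\ell\ge2$, and $|A_i|\le r\bar m\le Q$ if $\ell=1$. By Lemma 5, every remaining node is a valid choice of $y_i$. This gives at least $Q^r$ bad sequences. ∎

**Theorem 3.** *Let $1/2\le c<\infty$ and fix a small $\delta>0$. Let $d(y)$ be the number of parents of $y$ above $(t-\delta)n$. There is a constant $K$ such that whp*
$$s^*(x,y)\le d(y)+K\quad\text{for all } y \text{ and all } x\notin\mathrm{Pa}(y)\cup\mathrm{De}(y).$$

*Proof.* If $c\ge1$, then $d(y)=|\mathrm{Pa}(y)|$, and $\mathrm{Pa}(y)$ is a separator. Let $c<1$ and $\delta<t$. Expose the edges into $\mathrm{An}(x)$, and suppose $y\notin\mathrm{An}(x)$. Expose the parents of $y$ above $(t-\delta)n$, and then the edges into their ancestors. Let $A$ be the ancestral set generated by $x$ and these parents.

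In the exploration of $y$ from $A$, the trials already exposed contribute exactly $d(y)$ surplus edges. The others are fresh. On $\mathcal G$ we have $|B|\le1+L^4e^{p(t-\delta)n}$ and $|A\cup B|\le2\bar m$. Since $c(1+t)=1$, there are at most $n^{1-c\delta+o(1)}$ trials. By (3), the probability that $\mathcal G$ holds and $K$ fresh trials succeed is at most $n^{-Kc\delta+o(1)}$. Take $K>2/(c\delta)$ and apply Lemma 5. ∎

### 3.3 Lower Bounds

A *trek* is a path with no collider. It consists of at most two directed paths and lies among the ancestors of its endpoints.

**Theorem 4.** *Let $0<a<c\le1/2$, and let $k\ge1$ be an integer with $\theta:=1-k(1-2a)>0$. Whp, $\Omega(n^{1+\theta})$ pairs of nodes are each joined by $k$ internally disjoint treks of length at least $2$.*

*Proof.* Let $m=\lceil n^a\rceil$, and fix $\rho>0$ with $a/c<1-5\rho$. Cut $V$ at $\rho n$, $(1-2\rho)n$ and $(1-\rho)n$ into a bottom, middle, upper and top part. Fix a top node $x$. Whp it has $k$ parents in the upper part. Carry out each of the following steps for $i=1,\dots,k$ in turn, always skipping nodes already used.

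1. Grow the $i$th parent through the middle part to a set $S_i$ of size $m$.
2. Choose a set $W_i$ of $m$ bottom nodes that have a child in $S_i$.
3. Grow $W_i$ upward through the middle part to a set $S_i'$ of size $m^2$.

Only $O(m^2)=o(n)$ nodes are used. All examined edges are fresh: steps 1 and 2 examine edges into $S_i$, while step 3 examines edges from $S_i'$ to nodes outside $\bigcup_jS_j$. Steps 1 and 3 succeed whp by Lemma 4. Step 2 succeeds whp because the number of candidates is binomial with mean $\Omega(npm)\gg m$.

Each other top node $y$ has a parent in every $S'_i$ with probability at least $(pm^2/2)^k\ge n^{\theta-1}$, independently over $y$. So whp at least $\rho n^\theta/2$ top nodes do. Each is joined to $x$ by a trek through $S_i\cup S_i'$ for every $i$. Apply (★) to the top nodes $x$. ∎

Above the threshold, two nodes just above $tn$ need not share an ancestor. We connect them through a late node, which we call a *hub*.

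**Theorem 5.** *Let $1/2<c\le\infty$, $p\to0$ and $k=O(np)$, and fix $\delta>0$. Suppose all exposed edges have their heads in a set $F$ of size $o(n)$. Let $a_i,b_i,h_i$ $(1\le i\le k)$ be $3k$ distinct nodes outside $F$, with $a_i,b_i>(t+\delta)n$ and $h_i\ge n-o(n)$. Whp, for all but $o(np)$ indices $i$, there are pairwise disjoint $a_i$–$b_i$ paths in the skeleton of $G$, the $i$th lying in $\mathrm{An}(a_i,b_i,h_i)\setminus F$.*

*Proof.* We can choose $\alpha,\beta\in(0,1)$ and $\rho>0$ with
$$\alpha+\beta>1,\qquad \alpha/c<1-3\rho,\qquad \beta/c<t+\delta-3\rho.$$
For finite $c$ this is possible because $\min\{1,c\}+ct=1$. For $c=\infty$, read $1/c$ as $0$.

Treat the indices in turn. Grow $h_i$ to size $\lceil n^{\alpha-1}/p\rceil$, and grow each of $a_i,b_i$ to size $\lceil n^{\beta-1}/p\rceil$. Scan only nodes above $\rho n$, skipping $F$, the $3k$ roots and all nodes already used. Then find an unused node of $[1,\rho n]\setminus F$ with children in both the set of $a_i$ and the set of $h_i$. Find one for $b_i$ and $h_i$ too, allowing the two to coincide. The three sets and these nodes form a connected subset of $\mathrm{An}(a_i,b_i,h_i)\setminus F$, disjoint from those of other indices.

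In total we use $O(n^\alpha+n^\beta+np)=o(n)$ nodes. For index $i$ we examine only edges into its three sets, and these are fresh. The three growth steps succeed whp by Lemma 4. In each final search there are $(\rho-o(1))n$ candidates, each succeeding independently with probability at least $n^{\alpha+\beta-2}/4\gg1/n$.

So each index fails with probability $o(1)$, uniformly in the past. Markov's inequality bounds the number of failures. ∎

## 4 Analysis of the PC Algorithm

For $1/2<c<\infty$, define
$$\Gamma_1=\max_{\mu\le z\le z_\mu}z\bigl(1-I_\mu(z)\bigr),\qquad \Gamma_2=\min\{\mu,1\}\,z_\mu,\qquad \Gamma(c)=\max\{\Gamma_1,\Gamma_2\}.$$
Numerically, $\Gamma_2$ overtakes $\Gamma_1$ at $c\approx0.72$.

**Theorem 6.** *The following limits hold in probability.*

(i) *If $c<1/2$, then $\ln T/L\to\tau(c)$.*

(ii) *If $c=1/2$, then $\ln T/L\to\infty$ and $\ln T/L^2\to0$.*

(iii) *If $1/2<c<\infty$, then $\ln T/L^2\to\Gamma(c)$.*

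(iv) *If $c=\infty$, then $\ln T/\bigl(nH(\min\{p,\frac12\})\bigr)\to1$.*

**Corollary 1.** *Let $c>0$. The ratio of the logarithms of the two sides of (1) tends to $1$ in probability iff $c\ge1$.*

*Proof.* For finite $c$ we have $\Delta/L\to z_c$. This follows from (2), a union bound, and the independence of the in-degrees of the last $n/L$ nodes. So the right side of (1) has logarithm $(z_c+o(1))L^2$. If $c\ge1$, then $\Gamma(c)=z_c$. If $1/2<c<1$, then $\Gamma(c)\le z_\mu<z_c$. If $c\le1/2$, then $\ln T=o(L^2)$. For $c=\infty$, the upper bound in (iv) is derived from (1) below. ∎

We now prove Theorem 6.

### 4.1 The Polynomial Range

*Upper bound in (i).* By Lemma 1(b) and Theorem 2(b), a round $\ell\le K$ costs at most $n^{1+(\ell+1)(1-\ell\epsilon)_++o(1)}\le n^{\tau(c)+o(1)}$. By Theorem 2(a) and Lemma 1(d), the later rounds cost at most $n^{1+c+o(1)}\le n^2$.

*Lower bounds in (i) and (ii).* Round $0$ costs at least $\binom n2$. Now take $a,k,\theta$ as in Theorem 4, and call the pairs it provides *hard*. Whp there are at least $2nD$ of them, for an integer $D=\Omega(n^\theta)$.

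A hard pair survives until its first visit in round $k$. A separator of size $k$ must take one node from each of its $k$ treks. On $\mathcal G$ it therefore has at most $(2L^2)^k$ such separators.

Assign a hard pair to $x$ if its first visit in round $k$ is as $(x,y)$. At each of these visits except the last $D$ assigned to $x$, we have $|\mathrm{Adj}(x)\setminus\{y\}|\ge D$. So at least $nD$ visits to hard pairs have at least $\binom Dk$ candidate sets. Given $G$ and the past, a union bound shows that each such visit makes at least
$$\Bigl\lfloor\tfrac12\tbinom Dk(2L^2)^{-k}\Bigr\rfloor$$
calls with probability at least $1/2$. Whp at least $nD/4$ of them do, and so $T\ge n^{1+(k+1)\theta-o(1)}$.

Let $a\uparrow c$. For $c<1/2$, maximizing over $k$ gives $\tau(c)$. For $c=1/2$, we get $T\ge n^{k+2-o(1)}$ for every fixed $k$. ∎

### 4.2 Upper Bounds Beyond the Threshold

*Parts (ii) and (iii).* Fix a small $\delta>0$, and put $\nu=\mu+c\delta$ and $\ell_1=\lceil(z_\nu+\delta)L\rceil$. Each $d(y)$ is dominated by a binomial with mean $(\nu+o(1))L$. Apply (2) and Markov's inequality, with a factor $L^2$ to spare. Whp, simultaneously for all $\ell\le\ell_1$,
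$$|\{y:d(y)+K\ge\ell\}|\le n^{1-I_\nu(\ell/L)+o(1)}.$$
For $\ell=\ell_1$ this set is empty. By Theorem 3, all deletions occur before round $\ell_1$, and Lemma 1(d) makes the later rounds negligible.

For $2\le\ell\le\ell_1$ and every $x$,
$$D_\ell(x)\le L^2+n^{\min\{\mu,1\}+o(1)}+n^{1-I_\nu(\ell/L)+o(1)}.$$
The first term counts true neighbors. The second counts ancestors of $x$, by Lemma 6 if $c<1$ and trivially otherwise. The third counts all other nodes, by Theorem 3. Lemma 1(b) now gives
$$\frac{\ln T}{L^2}\le\max_{0\le z\le z_\nu+\delta}z\cdot\max\bigl\{1-I_\nu(z),\ \min\{\mu,1\}\bigr\}+o(1).$$
As $\delta\to0$, the maximum tends to $\Gamma(c)$ if $c>1/2$. It tends to $0$ if $c=1/2$, since then $z_\nu\to0$.

*Part (iv).* Whp $\Delta\le(1+o(1))np$. The sum in (1) is at most $\exp\bigl(nH(\min\{\Delta/n,\frac12\})\bigr)$. The claim follows because $H$ is concave and $L=o(np)$. ∎

### 4.3 Lower Bounds Beyond the Threshold

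In this subsection $c>1/2$ and $p\to0$. We begin with a construction used in both remaining lemmas.

If $c<\infty$, fix $z\in[\mu,z_\mu)$ and put $k=\lceil zL\rceil$. Then fix a sufficiently small $\delta>0$, so that in particular $I_{\mu-c\delta}(z)<1$. If $c=\infty$, fix a small $\delta>0$ and put $k=\lfloor(1-2\delta)np\rfloor$. In both cases let
$$\ell=\lfloor(1-\delta)k\rfloor,\qquad \sigma=\bigl\lceil n\max\{(np)^{-1/3},\,1/\ln(1/p)\}\bigr\rceil=o(n).$$
Let $V_1,V_2,V_3$ be the last three blocks of $\sigma$ nodes, with $V_1$ the latest. Let $J=((t+\delta)n,\,n-3\sigma]$.

Call a node of $V_1$ *rich* if it has at least $k$ parents in $J$. These events are independent. Whp the number of rich nodes is $n^{1-I_{\mu-c\delta}(z)+o(1)}$ if $c<\infty$, by (2), and $(1-o(1))\sigma$ if $c=\infty$. Let $x$ be the largest rich node, and let $b_1,\dots,b_k\in J$ be parents of $x$.

Whp $x$ has at least $p\sigma/2$ parents in $V_2$. The number of nodes of $V_3$ with a child among them is binomial with mean $\Omega(\min\{\sigma,p^2\sigma^2\})\gg np$. So whp we can choose distinct hubs $h_0,\dots,h_k\in V_3\cap\mathrm{An}(x)$.

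Put $F_0=V_1\cup V_2$ and $R=\{b_i,h_i:1\le i\le k\}$. Only edges into $F_0$ have been exposed. Every application of Theorem 5 below uses these $b_i$ and $h_i$.

**Lemma 7 (Rich pairs).** *If $c<\infty$, then whp $\ln T\ge(\Gamma_1-o(1))L^2$. If $c=\infty$, then whp $\ln T\ge(1-o(1))nH(p)$.*

*Proof.* Let $y\ne x$ be rich, and choose $k$ of its parents in $J$. Those that are among the $b_i$ give $x$–$y$ paths of length $2$. Add them to $F_0$ to form $F$. Pair the other chosen parents with the remaining $b_i$, and apply Theorem 5. Whp $M(\mathrm{An}(x,y))$ contains $(1-o(1))k$ internally disjoint $x$–$y$ paths, so $s(x,y)>\ell$.

By (★), whp at least half of these $y$ are in $\mathrm{Adj}(x)$ after round $\ell$. For finite $c$, Lemma 1(c) gives
$$\ln T\ge\bigl((1-\delta)z(1-I_{\mu-c\delta}(z))-o(1)\bigr)L^2.$$
Let $\delta\to0$ and optimize over $z$. For $c=\infty$, it gives
$$\ln T\ge\ell\ln\frac{\sigma}{3\ell}\ge(1-3\delta-o(1))\,np\ln(1/p).$$
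Let $\delta\to0$ and use $H(p)\sim p\ln(1/p)$. ∎

The next lemma concerns ancestors of $x$. For $c\le1$, its proof uses PC's own deletions. Once the other parents of some node have left $\mathrm{Adj}(x)$, PC cannot use them to separate the last parent from $x$.

**Lemma 8 (Surviving ancestors).** *If $c<\infty$, then whp $\ln T\ge(\Gamma_2-o(1))L^2$.*

*Proof.* Let $W(i,j)$ be the set of nodes outside $R$ in $((t+i\delta)n,(t+j\delta)n]$. Fix an integer $q$ with $5qc\delta>z$. Given $q$ nodes above $W(1,6)$ whose edges from $W(1,6)$ are fresh, whp they have at least $k$ distinct parents there in total. Indeed, that number is binomial with mean $(5qc\delta+o(1))L$.

Put $m=\lceil n/L^2\rceil$ if $c>1$, and $m=\lceil n^{\mu-11c\delta}\rceil$ if $c\le1$. Grow $h_0$ to a set $U\subseteq\mathrm{An}(h_0)$ of size $m$, scanning only nodes outside $R$ and above $(t+10\delta)n$. For small $\delta$, this succeeds whp by Lemma 4. The edges from $W(1,10)$ into $U$ are still fresh.

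**Case $c>1$.** Each $y\in W(6,7)$ independently has at least $q$ children in $U$ with probability $n^{-o(1)}$. Whp there are $n^{1-o(1)}$ such nodes. Fix one, and choose $q$ of its children in $U$. Whp they have $k$ distinct parents $a_1,\dots,a_k\in W(1,6)$, all adjacent to $y$ in $M(\mathrm{An}(x))$.

Theorem 5 with $F=F_0\cup U\cup\{y\}$ gives $s(x,y)>\ell$ whp. By (★), whp $|\mathrm{Adj}(x)|\ge n^{1-o(1)}$ after round $\ell$.

**Case $c\le1$.** Let $Y$ be the set of nodes above $(t+6\delta)n$ in $\mathrm{An}(h_0)\cap\mathrm{An}(R)$. We do not expose $Y$. Conditionally on the edges into $F_0$, Lemma 3 gives
$$\mathbb E|Y|\le n^{2\mu-1-12c\delta+o(1)}\le m\,n^{-c\delta+o(1)},$$
since $\mu\le1$. So whp $|Y|=o(m/L^2)$.

Fix $u\in U$ and expose its parents in $W(1,10)$. Whp at least $q$ lie in $W(6,7)$. Let $C_u$ consist of $q$ of them, and let $P$ be the set of the other parents of $u$ in $W(1,10)$. Note that $C_u\cup P$ is a clique of $M(\mathrm{An}(x))$. Now expose all edges into $C_u$. Whp:

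- $|P|=(9+o(1))c\delta L$, and $|P\cap W(1,6)|=(5+o(1))c\delta L$;
- $d(y)\le(8+o(1))c\delta L$ for every $y\in C_u$;
- $\mathrm{Pa}(C_u)$ has size $O(L)$, avoids $P\cup R$, and has at least $k$ nodes in $W(1,6)$.

Apply Theorem 5 with the nodes of $P$ as the $a_i$, and with $F=F_0\cup U\cup C_u\cup\mathrm{Pa}(C_u)$. (For small $\delta$ we have $|P|\le k$.) Whp:

**(A)** $s(x,y)\ge(9-o(1))c\delta L>d(y)+K$ for every $y\in C_u$.

**(B)** For some $a_i\in P\cap W(1,6)$, there is an $a_i$–$b_i$ path in $\mathrm{An}(\{a_i\}\cup R)\setminus F$.

Separately, apply Theorem 5 with $k$ nodes of $\mathrm{Pa}(C_u)\cap W(1,6)$ as the $a_i$, and with forbidden set $F_0\cup U\cup C_u$. Both applications are conditional on the same exposure, and we combine them by a union bound. Whp:

**(C)** $M(\mathrm{An}(x))$ has more than $\ell$ disjoint paths from $\mathrm{Pa}(C_u)$ to $\mathrm{Pa}(x)$ that avoid $C_u\cup\{x\}$.

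Assume (A), (B), (C) and the conclusion of Theorem 3, and suppose $C_u\cap Y=\emptyset$. We claim that $C_u$ still meets $\mathrm{Adj}(x)$ after round $\ell$. Otherwise, let $y$ be the last node of $C_u$ to leave $\mathrm{Adj}(x)$. Say it leaves in round $j\le\ell$, by a separator $Z$ of size $j$.

*Suppose $Z\subseteq\mathrm{Adj}(x)\setminus\{y\}$.* The other nodes of $C_u$ have already left, so $Z\cap C_u=\emptyset$. Since $C_u$ is a clique, $Z$ must meet every path in (C). This is impossible, as $|Z|\le\ell$.

*Suppose $Z\subseteq\mathrm{Adj}(y)\setminus\{x\}$.* By (A), $j>d(y)+K$. Theorem 3 and Lemma 1(a) then give $Z\subseteq\mathrm{Pa}(y)\cup\mathrm{De}(y)$. The path in (B) avoids $\mathrm{Pa}(y)$. It also avoids $\mathrm{De}(y)$, because $a_i<y$ and $y\notin\mathrm{An}(R)$. Adding the edges $ya_i$ and $b_ix$ gives a $y$–$x$ path of $M(\mathrm{An}(x))$ that avoids $Z$. This is again impossible, and the claim follows.

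By (★), whp at least $m/2$ of the sets $C_u$ meet $Y\cup\mathrm{Adj}(x)$ after round $\ell$. On $\mathcal G$, a node belongs to at most $L^2$ of these sets. Hence $|\mathrm{Adj}(x)|\ge m/(3L^2)$.

In both cases, Lemma 1(c) gives
$$\ln T\ge\bigl((1-\delta)z(\min\{\mu,1\}-11c\delta)-o(1)\bigr)L^2.$$
Let $\delta\to0$ and then $z\uparrow z_\mu$. ∎

This completes (iii), and also (iv) when $p\to0$.

### 4.4 Constant Density

By passing to subsequences, it remains to prove the lower bound in (iv) when $p\to p_0>0$. Let $r=\lceil\sqrt n\rceil$. Whp any two disjoint $r$-sets are joined by an edge, since $n^{2r}(1-p)^{r^2}\to0$. Whp, also, every node has $p|J|+o(n)$ neighbors in every interval $J$.

Let $Z$ d-separate $x=n$ from some node $y$. We show that $|Z|\ge pn-o(n)$. This is clear if fewer than $r$ parents of $x$ lie outside $Z$. Otherwise, let $S$ consist of the $r$ largest such parents, and let $u=\min S$. Then $Z$ contains all but $r$ parents of $x$ in $[u,n)$.

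All but fewer than $r$ nodes below $u$ have a child in $S$. If such a node $w$ is a neighbor of $y$, with child $b\in S$, then the path $y,w,b,x$ in $M(\mathrm{An}(x,y))$ forces $w\in Z$. Therefore
$$|Z|\ge p(n-u)+pu-o(n)=pn-o(n).$$

So for every small fixed $\delta>0$, no edge at $x$ is deleted by the end of round $\ell=\lfloor(\min\{p_0,\frac12\}-\delta)n\rfloor$. Lemma 1(c) gives $T\ge\binom{n-2}{\ell}$. Letting $\delta\to0$ completes the proof of Theorem 6. ∎

## 5 Conclusion

On random DAGs, PC stops being polynomial at expected degree $\frac12\ln n$. From expected degree $\ln n$ onward, its typical cost matches the worst-case bound on the logarithmic scale. Both transitions lie deep inside the range that [5] calls extremely sparse.

The proofs also apply to PC-stable [4], which freezes the adjacency sets during each round, with one exception. The case $c\le1$ of Lemma 8 needs deletions to take effect immediately. For PC-stable with $c\le1$ and $\Gamma_2>\Gamma_1$, we thus obtain only that $\ln T/L^2$ lies asymptotically between $\Gamma_1$ and $\Gamma_2$. We have also not resolved the finer behavior at $c=1/2$.

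## Appendix A: Proofs

**Proof of Lemma 2.** Let $h=\lfloor L^2\rfloor$. The expected number of stars and directed paths with $h$ edges is at most $2n\binom nhp^h=o(1)$.

To count the ancestors of $v$, scan $v-1,\dots,1$. At each step the count $X$ increases by one with probability at most $pX$. Such an increase multiplies $X^{(r)}=X(X+1)\cdots(X+r-1)$ by $1+r/X$. Hence, at the end, $\mathbb EX^{(r)}\le r!(1+rp)^v$. With $r=\lceil L\rceil$, Markov's inequality gives
$$\mathbb P(X\ge L^2e^{pv})\le r!/L^{2r}=o(1/n).$$
Take a union bound over $v$. ∎

**Proof of Lemma 3.** For $v<a$, the expected number of directed paths from $v$ to $a$ is $p(1+p)^{a-v-1}\le pe^{p(n-v)}$. The expected number of directed paths that start in $[w,v]$ and end at $v$, including the trivial one, is at most $e^{p(v-w)}$.

Let $y\ge w$ be a common ancestor of $a<b$, and let $v$ be their largest common ancestor in $\mathrm{De}(y)$. Then there are edge-disjoint directed paths from $y$ to $v$, from $v$ to $a$, and from $v$ to $b$. Each $v\in[w,a)$ contributes at most
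$$e^{p(v-w)}p^2e^{2p(n-v)}\le p^2e^{2p(n-w)}$$
to the expected number of such triples. The case $v=a$ contributes at most $pe^{p(n-w)}$. Sum over $v$. ∎

**Proof of Lemma 4.** At size $j$, the number of nodes scanned until the next addition is geometric with parameter $q_j=1-(1-p)^j\ge jp/(1+jp)$. These waiting times are independent. Their total mean is at most
$$m+\frac{1+\ln(m/m_0)}p=\frac{\ln(m/m_0)}p+o(n).$$
Put $\lambda_j=-j\ln(1-p)\ge jp$. The variance of the waiting time at size $j$ is
$$\frac{1-q_j}{q_j^2}=\frac1{4\sinh^2(\lambda_j/2)}\le\frac1{(jp)^2}.$$
The total variance is thus at most $2/p^2=o(n^2)$, and Chebyshev's inequality completes the proof. ∎
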